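# The size of join trees whose local Bayesian networks preserve conditional independencies

Claude

*Autonomous unpublished manuscript*

**Abstract** Butz, Yao and Hua state that *join tree* (JT) propagation gives every node a sound, local *Bayesian network* (BN) that keeps all conditional independencies of the original BN among the node's variables. We show that this statement is false. We then ask how large the nodes must be to make it true, when the JT and the local BNs may be chosen freely. Consider BNs on $n\ge 9$ variables whose moral graphs have treewidth at most $w$. In the worst case, the largest node needs exactly $w+1$ variables if $w\le 3$, exactly seven if $w=4$, more than $n/3$ if $w$ is five or six, and all $n$ if $w\ge 7$. Separator size has a sharp threshold as well. A JT with separators of at most three variables never needs enlarging, whereas a BN having a JT with four-variable separators can require a node containing every variable. The positive results come from polynomial-time propagation procedures, which also keep the unconditional independencies.

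**Keywords** Bayesian networks · Join trees · Conditional independence · Treewidth · Lower bounds

## 1 Introduction

A *Bayesian network* (BN) (Pearl 1988) specifies a probability distribution by a *directed acyclic graph* (DAG) and one *conditional probability table* (CPT) per variable. Inference is commonly carried out in a *join tree* (JT) (Shafer and Shenoy 1990), whose nodes can be kept small when the BN has small treewidth. Propagation leaves each node with the correct marginal distribution. For modeling, and for multiply sectioned BNs (Xiang 2002), one would also like each node to carry a DAG showing the independencies of that marginal.

Wu (2007) pursued this goal by factorizing the distributions on the separators. Butz et al. (2009) gave an architecture that labels every message with CPTs, so that each node ends up with a local BN. Their Theorem 4 says that these local BNs are sound. Their Theorem 5 says that they keep every independence whose conditioning set is non-empty. More recently, Heng et al. (2026a) decomposed a BN into *d-convex* sets, which are the sets whose induced sub-DAGs encode exactly the marginal independencies (Heng et al. 2026b). This approach loses nothing, but it can need a node containing every variable already at treewidth two (see Example 2).

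It is well known that a marginal of a DAG need not be representable by any DAG (Verma and Pearl 1990; Richardson and Spirtes 2002). Sadeghi (2011) and Evans (2023) give conditions under which one given marginal is representable. These results do not settle the question for JTs. We are free to choose the JT, and a troublesome node may be repaired by adding variables to it. An added variable, however, must be carried along a path of the tree, where it can spoil other nodes.

Here we determine the worst-case cost of such repairs, exactly for all but two treewidths and within a factor of three for those two. Table 1 summarizes the results. The lower bounds hold for every JT and every choice of local DAGs, so they apply to any architecture, including both of those above. The main positive result concerns treewidth four. Repairs are sometimes unavoidable there, but two additional variables per node always suffice, however large the BN is.

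**Table 1** Worst-case size of the largest JT node, over BNs with $n\ge 9$ variables

| Treewidth at most | 1 | 2 | 3 | 4 | 5 or 6 | 7 or more |
|---|---|---|---|---|---|---|
| Size needed to keep the independencies | 2 | 3 | 4 | 7 | from $\lfloor n/3\rfloor+4$ to $n$ | $n$ |

Section 2 gives definitions and a six-variable counterexample. Section 3 develops three graph operations that lose no independencies. Our propagation architecture is described in Section 4 and analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Definitions

Let $D$ be the DAG of a BN on a finite set $U$ of variables. We write $XY$ for $X\cup Y$. The *family* of a variable consists of the variable and its parents. The set $An(X)$ consists of $X$ and all its ancestors. We often specify a DAG by its CPT labels.

**Definition 1** For disjoint sets $X,Y,Z$, take the sub-DAG induced by $An(XYZ)$ and form the undirected graph in which each family is complete. The independence $I(X,Y,Z)$ *holds* in $D$ if $Y$ separates $X$ from $Z$ in this graph (Lauritzen et al. 1990).

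**Definition 2** A *JT for $D$* is a tree whose nodes are subsets of $U$, such that every family lies in some node and the nodes containing any one variable form a subtree. A *separator* is the intersection of two neighbouring nodes. The *size* of a JT is the number of variables in its largest node. The *treewidth* of $D$ is the least size of a JT for $D$, minus one.

This is the usual treewidth of the moral graph. Pairwise intersecting subtrees of a tree have a common node. Hence, if every two variables of a set share a family, then every JT has a node containing that set.

**Definition 3** Let $G$ be a DAG whose variables are exactly those of $N\subseteq U$.

- $G$ is *sound* if every independence holding in $G$ holds in $D$.
- $G$ is *preserving* if it is sound and every $I(X,Y,Z)$ holding in $D$ with $XYZ\subseteq N$ and $Y\ne\emptyset$ holds in $G$.
- $G$ is *perfect* if it is preserving and the same is true when $Y=\emptyset$.

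A JT is *preserving* (*perfect*) if each of its nodes has a preserving (perfect) DAG.

The marginal $p(N)$ factorizes according to any sound DAG on $N$, so such a DAG defines a local BN. Theorems 4 and 5 of Butz et al. (2009) together assert that every JT is preserving.

*Example 1* Consider the BN with labels
$$p(a),\quad p(d),\quad p(l),\quad p(b|a,l),\quad p(c|d,l),\quad p(e|a,b,c,d).$$
The JT with nodes $abcdl$ and $abcde$ is its maximal prime decomposition (Olesen and Madsen 2002), the type of JT recommended by Butz et al. Both $I(a,d,c)$ and $I(d,a,b)$ hold. If $b$ is numbered before $c$, their architecture sends $p(b|a)$ and $p(c|a,b,d)$ to node $abcde$, and $I(a,d,c)$ is lost. If $c$ is numbered first, $I(d,a,b)$ is lost. Lemma 6 will show that no sound DAG on $abcde$ keeps both.

The proof of their Theorem 5 takes the eliminated variable to be adjacent to all others in the undirected graph of Definition 1. In the test of $I(a,d,c)$, however, $a$ is isolated. The pattern $a\to b\leftarrow l\to c\leftarrow d$ used here is the standard example of a marginal with no DAG (Richardson and Spirtes 2002).

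*Example 2* Let $D$ consist of two internally disjoint directed paths from $s$ to $t$, each with at least two edges. Its treewidth is two. Some node of any JT contains $t$ and its two parents. These parents are dependent, so an *induced* sub-DAG on that node is sound only if it contains all of $D$. In contrast, Theorem 1 gives a perfect JT of size three.

## 3 Modeling elimination without losing independencies

Intermediate results will be recorded in graphs with two kinds of edges.

**Definition 4** A *mixed graph* is a DAG together with a set of bidirected edges $u\leftrightarrow v$, $u\neq v$. The ends of a bidirected edge are *spouses*. A pair of variables may be joined by edges of both kinds. A *district* is a connected component with respect to the bidirected edges. Its *span* consists of its members and their parents. The *moralization* is the undirected graph in which each span is complete. We say that $I(X,Y,Z)$ *holds* if $Y$ separates $X$ from $Z$ in the moralization of the subgraph induced by $An(XYZ)$.

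This is the criterion of Richardson (2003). For a DAG it agrees with Definition 1. We write $u\mathrel{*\!\!\to}v$ for an edge that is either $u\to v$ or $u\leftrightarrow v$.

**Definition 5** A *move* is one of the following operations.

1. *Elimination* of $v$. Make every parent of $v$ a parent of every child of $v$. Make the children of $v$ pairwise spouses. Make every spouse of $v$ a spouse of every child of $v$ other than itself. Delete $v$.
2. *Saturation.* Suppose $p\mathrel{*\!\!\to}u_1\leftrightarrow\cdots\leftrightarrow u_k\leftrightarrow q$ is a path, $k\geq 1$, with every $u_i\in An(pq)$. Add $p\mathrel{*\!\!\to}q$, of the same kind as the first edge.
3. *Orientation* of $W$ towards $t$. Let $W$ be a set of variables in the district of $t$, with $t\notin W$. Suppose that
   - each member of $W$ is a parent or spouse of $t$,
   - each spouse of a member of $W$ lies in $W\cup\{t\}$, and
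   - each parent of a member of $W$ lies in $W$ or is a parent of $t$.

   Replace every edge $w\leftrightarrow t$ with $w\in W$ by $w\to t$.

Elimination is latent projection, and saturation adds an edge along an inducing path (Verma and Pearl 1990; Richardson and Spirtes 2002). Orientation is a relative of the edge changes of Zhang and Spirtes (2005) and Evans (2016). We prove the properties needed here.

**Lemma 1** *Let a move turn $G$ into $G'$. Then $G'$ is a mixed graph, and an independence on its variables holds in $G'$ if and only if it holds in $G$. Every surviving variable has the same surviving descendants in both graphs, except that an orientation may give new descendants to members of $W$.*

*Proof* Fix $X,Y,Z$. Let $A=An(XYZ)$ in $G$, and let $M$ and $M'$ be the moralizations used to test $I(X,Y,Z)$ in $G$ and $G'$.

*Elimination.* Directed reachability among the survivors is unchanged. So $G'$ is acyclic, and the new ancestor set is $A-v$. If $v\notin A$, no child of $v$ is in $A$, and $M'=M$.

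If $v\in A$, then $v$ has a child in $A$. In the subgraph on $A$, the districts whose spans contain $v$ are those containing $v$ or a child of $v$. The move merges them, less $v$, into one district whose span is the union of their spans, less $v$. Other spans are unchanged. Thus $M'$ is obtained by making the neighbours of $v$ in $M$ complete and deleting $v$. This does not affect separation among the other variables.

*Saturation.* If the first edge is $p\to u_1$, then $u_1$ is not an ancestor of $p$, so it is an ancestor of $q$. Hence the move never changes ancestors. If $A$ omits $p$ or $q$, the subgraph on $A$ is unchanged. Otherwise $A$ contains the whole path, and the new edge changes no district or span. In both cases $M'=M$.

*Orientation.* A directed path entering $W$ from outside does so from a parent of $t$. Therefore $t$ is not an ancestor of a member of $W$, and every ancestor of $W$ outside $W$ is already an ancestor of $t$. This proves acyclicity and the claim about descendants. If $t\notin A$, then $M'=M$.

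Suppose $t\in A$. The new ancestor set is $A\cup W$. Let $K$ be the span of the district of $t$ in the old subgraph on $A$. It contains $W\cap A$ and all parents of $t$. The new district of $t$ is the old one less $W$, and its span is $K\cup W$. Any other district meeting $W$ lies inside $W$, with its span inside $K$ in the old subgraph and inside $K\cup W$ in the new one. The remaining spans are unchanged. So $M'$ is obtained from $M$ by adding the variables $W-A$ and making $K\cup W$ complete. Since $K$ is complete in $M$, any path through the added variables can be shortened to avoid them. □

**Definition 6** A member $t$ of a district is *dominant* if every other variable of the span is a parent or spouse of $t$. A district is *solvable* if it has a dominant member after being saturated as far as possible.

Saturation only adds edges and changes no ancestors, so the order of saturations is immaterial.

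**Lemma 2** *Let $\Delta$ be a district whose span $B$ has at most four variables.*

(i) *If $|B|\le 3$, then $\Delta$ is solvable.*

(ii) *If $\Delta$ is solvable, then saturations and orientations within $\Delta$ can remove all its bidirected edges.*

(iii) *If $\Delta$ is not solvable, then no two spouses in $\Delta$ have a common parent or a common spouse. Moreover, a member that is an ancestor of one of its spouses has no parent and no other spouse.*

*Proof* (i) A single member is dominant. If $|\Delta|=3$, a member with two spouses is dominant. If $|\Delta|=2$, take a child in $\Delta$ of the third variable of $B$, or either member when $B=\Delta$.

(ii) Saturate $\Delta$, and choose the dominant member $t$ that comes last in a topological order. Suppose $t$ has a child $t'\in\Delta$. Then $t'$ is not a parent of $t$, so it is a spouse of $t$. For every other $p\in B$, the path $p\mathrel{*\!\!\to}t\leftrightarrow t'$ has been saturated to give $p\mathrel{*\!\!\to}t'$. Hence $t'$ is dominant, contrary to the choice of $t$.

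Thus $t$ has no child in $\Delta$. Also, every variable of $B-\Delta$ is a parent of $t$. We may therefore orient $\Delta-t$ towards $t$. The districts remaining in $\Delta-t$ have spans inside $B-t$. They are solvable by (i), and we repeat.

(iii) Saturate $\Delta$. By (i), $|B|=4$. Suppose spouses $u,v$ have a common parent or common spouse $w$, and let $z$ be the fourth variable of $B$. If $z$ is a parent or spouse of $u$ or of $v$, that variable is dominant, a contradiction.

Otherwise, $z\in B$ implies $w\in\Delta$ and $z\mathrel{*\!\!\to}w$. As $\Delta$ is connected, $w$ is a spouse of $u$ or $v$, say of $u$. If $w$ is a common spouse, then $w$ is dominant. If $w$ is a common parent, saturating $z\mathrel{*\!\!\to}w\leftrightarrow u$ gives $z\mathrel{*\!\!\to}u$. Both are contradictions.

Finally, let $u$ be an ancestor of its spouse $v$. Saturation turns any parent or other spouse of $u$ into a common parent or common spouse of $u$ and $v$, which we have just excluded. □

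To *solve* a district is to apply the moves in (ii).

*Example 3* Eliminating $l$ from $a\to b\leftarrow l\to c$ gives $a\to b\leftrightarrow c$. Variable $b$ is dominant. Solving the district yields the labels $p(a)$, $p(c)$ and $p(b|a,c)$, which keep the unconditional independence $I(a,\emptyset,c)$.

## 4 A propagation architecture with retained variables

An unsolvable district can have a span of four variables, as in Example 1. Our architecture responds by retaining the variable whose elimination would create it. The aim is to show that retained variables cannot accumulate.

**Definition 7** Let $G$ be a DAG and $R$ a set of variables, each having no parents and exactly two children. We call a member of $R$ a *link* and view it as an edge between its children. A *cluster* is a connected component of these edges with at least two members. Eliminating the links of a cluster turns it into a district. The *span* and the *solvability* of the cluster are those of this district. The pair $(G,R)$ is *tidy* if:

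(T1) the links form a forest, with no parallel edges, and each cluster has a span of at most four variables;

(T2) no cluster is solvable, and each child of a link has at least two parents in $G$.

Algorithm 1 processes one variable. A link is dropped from $R$ whenever it is eliminated.

**Algorithm 1** Remove$(G,R,r)$

```
Input:  a tidy pair (G,R) and a variable r not in R
Output: a pair in which r has been eliminated or added to R
begin
1. Let C be the set of children of r.
2. If C is empty, eliminate r, and then the links that were its parents.
3. Otherwise, in a copy of G, eliminate the links of every cluster that
   meets C ∪ {r}, and then eliminate r. Let Δ be the district containing C.
   (a) If Δ is solvable, replace G by the copy and solve Δ.
   (b) Else, if |C| = 1, discard the copy and eliminate r from G.
   (c) Else, discard the copy and add r to R.
4. While one of the following applies, do it.
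   (a) If a cluster is solvable, eliminate its links and solve it.
   (b) If a link with children b and c is the only parent of c,
       eliminate the link and orient {c} towards b.
5. Return (G,R).
end
```

Now fix a JT for $D$, and assign each family to one node containing it.

**Definition 8** For neighbours $N_i$ and $N_j$, the *branch* $ij$ is the part of the JT containing $N_i$ after the edge between them is cut. Let $V_{ij}$ be the union of its nodes, and let $H_{ij}=V_{ij}-N_j$. Let $O_{ij}$ be the set of variables whose families are assigned to the branch.

Observe that $H_{ij}\subseteq O_{ij}\subseteq V_{ij}$ and $V_{ij}-H_{ij}=N_i\cap N_j$.

The message from $N_i$ to $N_j$ is a pair $(G_{ij},R_{ij})$. The DAG $G_{ij}$ will differ from $D$ only in that some variables of $H_{ij}$ are deleted and the surviving members of $O_{ij}$ have new CPT labels. To *combine* messages sent to one node, make all their deletions and label changes in $D$, and take the union of their sets of links. Combining no messages gives $(D,\emptyset)$. For a JT of size at most five, propagation follows three rules.

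**Rule 1.** Before sending to $N_j$, node $N_i$ waits for the messages from all its other neighbours and combines them.

**Rule 2.** It then calls Remove once for each variable of $N_i-N_j$, and sends the result.

**Rule 3.** At the end, each node $N_j$ combines all its incoming messages into a pair $(G,R)$. The node is enlarged to $N_j\cup R$, and $G$ is its local DAG.

*Example 4* In Example 1, node $abcdl$ calls Remove on $l$. The copy contains $a\to b\leftrightarrow c\leftarrow d$, whose district $bc$ is not solvable. Step 3(c) makes $l$ a link, and the receiving node becomes $abcdel$.

## 5 Complexity and correctness

We first show that different branches do not interfere. An *$ij$-move* is the elimination of a variable of $H_{ij}$, or a saturation or orientation in a district contained in $O_{ij}$. An *$ij$-sequence* is a sequence of $ij$-moves starting from $D$.

**Lemma 3** (i) *After an $ij$-sequence, variables outside $O_{ij}$ have their original parents and no spouses. Members of $O_{ij}$ have their parents in $V_{ij}$ and their spouses in $O_{ij}$.*

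(ii) *Fix $N_j$, and take one $ij$-sequence for each of several neighbours $N_i$. These sequences can be applied one after another. Each surviving member of $O_{ij}$ then has the same parents, spouses and surviving descendants as after the $ij$-sequence alone.*

*Proof* (i) The claim is true in $D$. While it is true, a variable outside $O_{ij}$ has no parent in $H_{ij}$, since its family lies in a node outside the branch. Hence a variable of $H_{ij}$ has its children and spouses in $O_{ij}$ and its parents in $V_{ij}$. Every edge added or removed by an $ij$-move therefore has its arrowheads in $O_{ij}$ and both ends in $V_{ij}$. The claim follows by induction.

(ii) For distinct neighbours $N_i,N_k$ of $N_j$, we have $O_{ij}\cap O_{kj}=\emptyset$ and $V_{ij}\cap H_{kj}=\emptyset$. The same induction therefore shows that, in any interleaving, a $kj$-move changes only edges with their arrowheads in $O_{kj}$ and both ends in $V_{kj}$. It changes no edge with an arrowhead in $O_{ij}$. By Lemma 1, it does not change the surviving descendants of any member of $O_{ij}$ either. These edges and descendants determine whether an $ij$-move applies and what it does. Thus moves of different branches commute. □

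**Theorem 1** *A JT whose separators have at most three variables is perfect, whatever the size of its nodes. Perfect local DAGs can be found in polynomial time.*

*Proof* Fix $N_j$. For a neighbour $N_i$, eliminate all of $H_{ij}$ from $D$. By Lemma 3(i), every district with two or more members lies in $O_{ij}$ and has its span in $N_i\cap N_j$. Lemma 2 lets us solve all these districts. By Lemma 3(ii), the sequences for all neighbours can be applied together. The result is a DAG on $N_j$, and it is perfect by Lemma 1. Polynomially many moves are used, each taking polynomial time. □

The next lemma is the reason that links do not accumulate.

**Lemma 4** *Let $(G,R)$ be tidy.*

(i) *Neither child of a link is an ancestor of the other.*

(ii) *If the spans of all clusters lie in one set of at most five variables, then $|R|\le 2$.*

*Proof* (i) Suppose one child is an ancestor of the other. By Lemma 2(iii), it has no parent outside $R$ and no second link. It then has only one parent, contrary to (T2).

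(ii) Each cluster is a tree. By (T2), every leaf of this tree has a parent outside $R$. That parent lies in the span, and by (i) it is not the variable linked to the leaf.

Suppose a cluster has four members, so that it equals its span. It is not a star, whose centre would be dominant. Let it be the path $y,p,q,t$. Then $t$ has a parent in $\{y,p\}$, and $y$ has a parent in $\{q,t\}$. By acyclicity and symmetry, assume that $y$ is not a parent of $t$. So $p\to t$. Now $t\to y$ would make $p$ an ancestor of $y$, contrary to (i). So $q\to y$. Saturating $y\leftrightarrow p\leftrightarrow q\leftrightarrow t$ adds $y\leftrightarrow t$ and makes $y$ dominant, contrary to (T2). Hence every cluster has two or three members.

If $|R|\ge 3$, the five variables must therefore split into a path cluster $x,y,z$ and a cluster $\{s,s'\}$. By Lemma 2(i), the span of the first cluster has a fourth variable, say $s$. The leaf $x$ has a parent in $\{s,z\}$, and the leaf $z$ has a parent in $\{s,x\}$. By acyclicity, $s$ is an ancestor of both. But $s$ is also a leaf, so it has a parent in $\{x,y,z\}$. This parent can only be $y$. Then $y$ is an ancestor of $x$, contrary to (i). □

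**Lemma 5** *Let $(G,R)$ be tidy. Let $N$ be a set of at most five variables, disjoint from $R$, that contains $r$ and the span of every cluster. Suppose the families of $r$ and of its children lie in $N\cup R$. Then Remove returns a tidy pair $(G',R')$ with $R'\subseteq R\cup\{r\}$. The DAG $G'$ is obtained from $G$ by moves, and the eliminated variables are exactly $(R\cup\{r\})-R'$.*

*Proof* We show that Steps 2 and 3 produce a DAG whose links satisfy Definition 7 and (T1). All cluster spans will then lie in $N-r$, so their bound of four variables is automatic.

In Step 2, variable $r$ has no children. After its elimination, each link that was its parent has one child. None of these eliminations adds an edge, and the other links still form a forest.

In Step 3, the members of the affected clusters, together with $C$ and without $r$, form the single district $\Delta$ of the copy. Its span lies in $N-r$, so Lemma 2 applies. In case (a), solving $\Delta$ removes all bidirected edges and leaves the other links alone.

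Now suppose that $\Delta$ is not solvable. By Lemma 2(i), its span has four variables.

In case (b), let $C=\{x\}$. If $r$ and $x$ were in one cluster, the span of $\Delta$ would lie in the span of that cluster less $r$, which has at most three variables. So they are not in one cluster. Eliminating $r$ passes its parents, including its links, to $x$, and creates no bidirected edge. In the forest of links, this identifies two vertices from different components. The result is again a forest.

In case (c), the children of $r$ are pairwise spouses in $\Delta$. Choose two of them. A third child of $r$ would be a common spouse of these two. So would a variable outside $C$ that is linked to $r$. A parent of $r$ outside $R$ would be a common parent. Lemma 2(iii) excludes all three possibilities, and Lemma 4(i) excludes a link between $r$ and a child of $r$. Thus $r$ has no parents and exactly two children, and it qualifies as a link. If its children were in one cluster, the span of $\Delta$ would lie in the span of that cluster less $r$, again a set of at most three variables. So the new link closes no cycle.

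Each iteration of Step 4 leaves a DAG, maintains (T1), and makes $R$ smaller. When no iteration applies, (T2) holds. □

We can now establish the main positive result.

**Theorem 2** *Given a JT of size at most five, Rules 1–3 produce a perfect JT in polynomial time, adding at most two variables to each node. In particular, every BN of treewidth at most four has a perfect JT of size at most seven.*

*Proof* We show by induction on the number of nodes in branch $ij$ that:

- $(G_{ij},R_{ij})$ is tidy, with $R_{ij}\subseteq H_{ij}$;
- $G_{ij}$ results from an $ij$-sequence that eliminates exactly $H_{ij}-R_{ij}$; and
- with $N_k$ ranging over the neighbours of $N_i$,
$$R_{ij}\subseteq (N_i-N_j)\cup\bigcup_{k\ne j}R_{ki}.\tag{1}$$

By Lemma 3(ii), the graph formed in Rule 1 results from applying the $ki$-sequences, $k\ne j$, in turn. Each of their moves is an $ij$-move. The links of $R_{ki}$ and their clusters lie in $O_{ki}$. Tidiness depends only on the parents and descendants of these variables, so Lemma 3(ii) also shows that the combined pair is tidy.

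Consider a call to Remove in Rule 2. Let $R$ be the current set of links, and let $N$ be $N_i$ less the variables already processed. The surviving part of $V_{ij}$ is the disjoint union of $N$ and $R$. Since $R\cup\{r\}\subseteq H_{ij}$, Lemma 3(i) places $r$, its children and all clusters in $O_{ij}$, and their parents in $N\cup R$. Thus Lemma 5 applies. The moves made are $ij$-moves, because the eliminated variables lie in $H_{ij}$ and all bidirected edges stay inside $O_{ij}$. As $H_{ij}$ is the union of $N_i-N_j$ and the sets $H_{ki}$, $k\neq j$, the induction is complete.

In Rule 3, the same argument shows that the combined pair $(G,R)$ is tidy, and that $G$ is a DAG on $N_j\cup R$ obtained from $D$ by moves. By Lemma 1, $G$ is perfect. All cluster spans lie in $N_j$, so $|R|\le 2$ by Lemma 4(ii).

The enlarged nodes still contain all families. Suppose $v$ is added to $N_j$ through $R_{ij}$. By (1), either $v\in N_i$, or $v$ is added to $N_i$ by a neighbour other than $N_j$. Continuing away from $N_j$, we reach a node that contained $v$ originally, and every node on the way now contains $v$. Hence the enlarged tree is a JT.

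Finally, each message needs at most five calls to Remove. Each call uses a bounded number of moves and ancestor tests, so the total time is polynomial. □

## 6 Local BNs and lower bounds

Our lower bounds concern preserving JTs, so they hold for perfect JTs as well.

**Definition 9** Two variables $u,v\in N$ are *inseparable in $N$* if $I(u,Y,v)$ fails in $D$ for every $Y\subseteq N-uv$.

By Definition 1, $u$ and $v$ are inseparable in $N$ whenever they are joined by a path whose interior variables all lie in $An(uv)-N$. The next lemma isolates the standard obstruction behind Example 1.

**Lemma 6** *Let $a,b,c,d\in N$ be distinct, with each of the pairs $ab$, $bc$ and $cd$ inseparable in $N$. Suppose $I(a,Y,c)$ and $I(d,Y',b)$ hold in $D$, where $Y,Y'\subseteq N$ are non-empty, $b\notin Y$ and $c\notin Y'$. Then $N$ has no preserving DAG.*

*Proof* Suppose $G$ is one. Two non-adjacent variables of a DAG are independent given the parents of the later one in a topological order. By soundness, the pairs $ab$, $bc$ and $cd$ are therefore adjacent in $G$. If $b\to c$, then $b\in An(c)$, and the path $a,b,c$ refutes $I(a,Y,c)$ in $G$. If $c\to b$, the path $d,c,b$ refutes $I(d,Y',b)$. □

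First, the bound in Theorem 2 is best possible.

**Theorem 3** *There is a BN with nine variables and treewidth four for which every preserving JT has size at least seven.*

*Proof* Take the labels
$$p(s),\ \ p(l_1),\ \ p(l_2),\ \ p(b_1|s,l_1),\ \ p(b_2|s,l_2),\ \ p(c_1|b_2,l_1),\ \ p(c_2|b_1,l_2),$$
$$p(e_1|s,b_2,c_1,c_2),\quad p(e_2|b_1,b_2,c_1,c_2).$$
Let $K=sb_1b_2c_1c_2$. A JT of size five has centre $K$ and four leaves: $l_1sb_1b_2c_1$, $l_2sb_1b_2c_2$, and the families of $e_1$ and $e_2$. Every two variables of $K$ share a family. So every JT has a node $N\supseteq K$, and the treewidth is four.

Suppose $l_1\notin N$. Then $sb_1$, $b_1c_1$ and $c_1b_2$ are inseparable in $N$. In the test of $I(s,b_2,c_1)$, deleting $b_2$ leaves the components $sl_2$ and $c_1l_1$. In the test of $I(b_2,s,b_1)$, deleting $s$ leaves $b_1l_1$ and $b_2l_2$. Both independencies hold, so $N$ has no preserving DAG by Lemma 6. In a preserving JT, $N$ therefore contains $l_1$ and, by symmetry, $l_2$. □

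At treewidth five, no constant bound exists.

**Theorem 4** *For every $m\ge1$, there is a BN with $3m+3$ variables and treewidth at most five for which every preserving JT has size at least $m+5$.*

*Proof* Take the labels $p(b_0)$, $p(c_0)$, $p(e|b_0,c_0,b_m,c_m)$ and, for $i=1,\dots,m$,
$$p(l_i),\qquad p(b_i|b_{i-1},l_i),\qquad p(c_i|c_{i-1},l_i).$$
List the nodes $b_0c_0b_{i-1}c_{i-1}l_ib_i$ and $b_0c_0c_{i-1}l_ib_ic_i$ for $i=1,\dots,m$ in order, followed by the family of $e$. This path is a JT of size at most six.

In a preserving JT, let $N$ contain the family of $e$. It suffices to show that $N$ contains every $l_i$. Otherwise, let $i$ be least with $l_i\notin N$. Let $a$ be the last of $b_0,\dots,b_{i-1}$ in $N$, and $b$ the first of $b_i,\dots,b_m$ in $N$. Likewise, let $d$ be the last of $c_0,\dots,c_{i-1}$ in $N$, and $c$ the first of $c_i,\dots,c_m$ in $N$. All four exist because $b_0,c_0,b_m,c_m\in N$.

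The paths
$$a\to\cdots\to b,\qquad b\leftarrow\cdots\leftarrow l_i\to\cdots\to c,\qquad d\to\cdots\to c$$
have no interior variable in $N$. So $ab$, $bc$ and $cd$ are inseparable in $N$.

Put $Y=\{c_0,l_1,\dots,l_{i-1}\}$ and $Y'=\{b_0,l_1,\dots,l_{i-1}\}$. Both are non-empty, and both lie in $N$ by the choice of $i$. In the test of $I(a,Y,c)$, the only variables of the $b$-chain present are $b_0,\dots,a$. All their neighbours off that chain belong to $Y$. Hence $I(a,Y,c)$ holds, and symmetrically so does $I(d,Y',b)$. This contradicts Lemma 6. □

In our last construction, each repair forces another, until no decomposition is left.

**Theorem 5** *For every $n\ge 6$, there is a BN on $n$ variables that has a JT of size at most eight with four-variable separators, while every preserving JT has a node containing all $n$ variables. This remains true if the sound local DAGs need keep only the independencies $I(X,Y,Z)$ with $|X|=|Y|=|Z|=1$.*

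*Proof* Write $n=k+4T+1$ with $1\le k\le4$ and $T\ge1$. Let $L_0$ be a set of $k$ variables without parents. For $t=1,\dots,T$, let $L_t=a_tb_tc_td_t$, with labels
$$p(a_t),\qquad p(d_t),\qquad p(b_t|a_t,L_{t-1}),\qquad p(c_t|d_t,L_{t-1}).$$
Add a last variable with label $p(e|L_T)$. The path $L_0L_1,\dots,L_{T-1}L_T,\,L_Te$ is a JT of the stated form.

In a preserving JT, let $N$ contain the family $L_Te$. Suppose $L_t\subseteq N$, with $t\geq1$, and some $v\in L_{t-1}$ is missing from $N$. The edges $a_t\to b_t$ and $d_t\to c_t$ and the path $b_t\leftarrow v\to c_t$ give three inseparable pairs. Also $I(a_t,d_t,c_t)$ holds, since $a_t$ is isolated in its test, and so does $I(d_t,a_t,b_t)$. This contradicts Lemma 6. By downward induction, $N=U$. Only independencies on three single variables were used. □

Every DAG admits binary CPTs whose distribution has exactly the independencies of the DAG (Meek 1995). For such CPTs, Theorems 3–5 also hold when soundness is judged against the distribution itself.

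**Corollary 1** *Let $n\ge9$. Let $f(w,n)$ be the least $k$ such that every BN with $n$ variables and treewidth at most $w$ has a preserving JT of size at most $k$. Then*
$$
\begin{aligned}
f(w,n)&=w+1 &&\text{for } w\le 3,\\
f(w,n)&=7 &&\text{for } w=4,\\
\lfloor n/3\rfloor+4\le f(w,n)&\le n &&\text{for } w=5,6,\\
f(w,n)&=n &&\text{for } w\ge7.
\end{aligned}
$$
*The same bounds hold with perfect JTs in place of preserving JTs.*

*Proof* For $w\le3$, take a JT of size at most $w+1$, and merge any node contained in a neighbour into that neighbour. Its separators then have at most three variables, so Theorem 1 applies. A complete DAG on $w+1$ variables gives the matching lower bound.

Theorems 2 and 3 cover $w=4$. The other lower bounds follow from Theorem 4, with $m=\lfloor n/3\rfloor-1$, and from Theorem 5. Where an example has fewer than $n$ variables, add isolated ones, which affects none of the arguments. Finally, the JT with the single node $U$ is always perfect. □

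## 7 Conclusion

Small treewidth guarantees that marginal distributions can be held in small JT nodes. It does not guarantee that DAGs on those nodes can display the marginal independencies. The local BNs sought by Butz et al. (2009) exist in every JT with separators of at most three variables, and there they can keep the unconditional independencies too. At treewidth four they require nodes of seven variables in the worst case. From treewidth five onwards they can require a node of linear size, and from treewidth seven they can require the entire network.

Any general architecture that keeps its nodes small must therefore give up some local independencies, or use a richer local language such as mixed graphs. Our examples do not affect the soundness result of Butz et al. We have not determined the exact value of $f(w,n)$ for $w=5$ and $w=6$, where our bounds differ by a factor of less than three.
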